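# A Short Proof of the Universal Performance Limits of Unweighted Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siami and Motee showed that the steady state dispersion of a noisy first-order consensus network on a connected, undirected, unweighted graph with $n$ nodes lies between $(n-1)/(2n)$ and $(n^2-1)/12$. The complete graph and the path are the only extremal graphs. We give a short, self-contained proof of this theorem, including both equality cases. We expand the dispersion in the Helmert basis and bound every term by one lemma on conservation of current. No effective resistances, graph distances, spanning trees or characteristic polynomials are needed. The same lemma applies to the position dispersion of second-order networks with relative position and velocity feedback. For these networks, the path is the unique worst connected unweighted graph. A direct computation in the same basis shows that the star is the unique best unweighted tree. These two facts confirm a conjecture of Siami and Motee.

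## 1 Introduction

A consensus network that is driven by noise never reaches agreement. Its nodes keep fluctuating around their average, and the steady state variance of these fluctuations is a standard measure of performance [1], [2]. It is natural to ask how good and how bad this measure can be when only the number of nodes is known. For first-order networks on connected unweighted graphs, the answer is the main universal bound of Siami and Motee [3, Th. 3]: the complete graph is the unique best network and the path is the unique worst.

The lower bound follows at once from the classical fact that no Laplacian eigenvalue exceeds $n$ [4]. The work lies in the upper bound. The proof in [3] reduces the problem to trees by monotonicity and writes the measure as a ratio of coefficients of the characteristic polynomial. It then identifies one coefficient with the Wiener index, which is the sum of all pairwise distances, and quotes the extremal trees for that index [5].

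The shortest proof known to us is the one recorded by Boumal and Cheng [6, Lemma 1]. It combines three results. The measure is proportional to the sum of all effective resistances [7, Th. F]. Each effective resistance is at most the corresponding distance [7, Th. D]. Finally, the Wiener index is at most $(n^3-n)/6$ [8], [9]. Each result has a short proof of its own, but the route needs two auxiliary metrics, and uniqueness of the path needs a further equality analysis.

Our first contribution is a direct proof of [3, Th. 3] at full strength. We compute a trace in a fixed orthogonal basis and apply one lemma: when at most $j$ units of current cross a level of the potential, the potential gap at that level is at most $j$. The lemma is proved by adding up rows of a linear system, and it also identifies the extremal graph.

The ingredients have precedents. The basis is Helmert's [10]. Integrating an equation over a level set of its solution is the idea behind Talenti's comparison theorem [11]. The bound on the last term of our expansion is a discrete Saint-Venant inequality, which Bifulco and Mugnolo proved by graph surgery [12, Cor. 5.4]. The step that we have not seen elsewhere is to take the Helmert basis along a connected ordering of the nodes, so that the path maximizes all terms of the trace at once.

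Our second contribution concerns the second-order networks called Type 2 in [3], again on connected unweighted graphs. It is conjectured after Theorem 8 of [3] that the path is the worst such graph and that the star is the best tree. Up to scaling, the measure in question is the biharmonic index. Wei, Li and Yang [13] showed that the complete graph minimizes this index and asked for the extremal trees; see Lin [14] for further results on trees. Our expansion proves the conjecture, with uniqueness. We are not aware of an earlier proof that the path is the maximizer.

**Remark 1.** All proofs are collected in the appendix. The proof of the main result, Theorem 1, ends before the proof of Theorem 2 begins and uses nothing that comes after it.

## 2 Mathematical Notations

*Matrix Theory:* We write $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, $\mathbf 1$ for the all-ones vector, and $M_n=I-\frac1n\mathbf 1\mathbf 1^{\mathrm T}$ for the orthogonal projection onto $\mathbf 1^\perp$. The Moore–Penrose pseudo-inverse of $A$ is $A^\dagger$.

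*Graph Theory:* All graphs are simple, undirected and unweighted. The set of connected graphs on $n\ge2$ nodes is $\mathbb G_n$. The complete graph, the path and the star are $\mathcal K_n$, $\mathcal P_n$ and $\mathcal S_n$. The Laplacian $L$ of a graph $\mathcal G$ satisfies

$$
(L\phi)_a=\sum_{b\text{ adjacent to }a}(\phi_a-\phi_b),\qquad
\phi^{\mathrm T}L\phi=\sum_{\text{edges }\{a,b\}}(\phi_a-\phi_b)^2 .
$$

For $\mathcal G\in\mathbb G_n$, its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and we have $L^\dagger\mathbf 1=0$ and $LL^\dagger=M_n$. We set

$$
\zeta_{\mathcal G}(p)=\sum_{i=2}^n\lambda_i^{-p}=\mathbf{Tr}\big((L^\dagger)^p\big),\qquad p\in\{1,2\}.
$$

The nonzero eigenvalues of $\mathcal S_n$ are $1$, with multiplicity $n-2$, and $n$.

## 3 Linear Consensus Networks and their Performance Measures

Let $\mathcal G\in\mathbb G_n$, and let $\xi$ be zero-mean white noise with identity covariance. For both models below, the performance measure is the steady state dispersion $\lim_{t\to\infty}\mathbb E\|M_nx(t)\|^2$. The resulting formulas are standard [1], [3], and we recall their derivations for completeness.

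### 3.1 First-Order Consensus Networks

A first-order consensus (FOC) network evolves by $\dot x=-Lx+\xi$. In an orthonormal eigenbasis of $L$, the $i$th coordinate obeys $\dot\eta=-\lambda_i\eta+\xi_i$, where $\xi_i$ is unit white noise. For $i\ge2$ its variance tends to $1/(2\lambda_i)$, and $M_n$ removes the first coordinate. The measure is therefore

$$
\rho^{(1)}_{\rm ss}(\mathcal G)=\tfrac12\,\zeta_{\mathcal G}(1). \tag{1}
$$

### 3.2 Second-Order Consensus Networks

A Type 2 second-order consensus (SOC) network evolves by $\ddot x=-Lx-\beta L\dot x+\xi$, where $\beta>0$. The $i$th coordinate obeys $\ddot\eta+\beta\lambda_i\dot\eta+\lambda_i\eta=\xi_i$, which is stable for $i\ge2$. Its Lyapunov equation gives $\mathbb E[\eta\dot\eta]=0$, $\mathbb E[\dot\eta^2]=1/(2\beta\lambda_i)$ and $\mathbb E[\eta^2]=\mathbb E[\dot\eta^2]/\lambda_i$ in steady state. The measure is therefore

$$
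\rho^{(2)}_{\rm ss}(\mathcal G)=\tfrac1{2\beta}\,\zeta_{\mathcal G}(2). \tag{2}
$$

## 4 Fundamental Limits on the Performance Measure

### 4.1 Universal Bounds for First-Order Networks

We begin with the main theorem, which is [3, Th. 3].

**Theorem 1.** *Every FOC network on an unweighted graph $\mathcal G\in\mathbb G_n$ satisfies*

$$
\frac12-\frac1{2n}\;\le\;\rho^{(1)}_{\rm ss}(\mathcal G)\;\le\;\frac{n^2-1}{12}.
$$

*Equality holds on the left exactly when $\mathcal G=\mathcal K_n$, and on the right exactly when $\mathcal G=\mathcal P_n$.*

The proof explains the constant. It splits $\zeta_{\mathcal G}(1)$ into one term for each node $k=2,\dots,n$ and shows that the $k$th term is at most $(2k-1)/6$. These odd numbers $2k-1$ add up to $n^2-1$.

For trees, the same terms can also be bounded from below. This gives [3, Th. 4] without its restriction $n\ge5$.

**Theorem 2.** *Every FOC network on an unweighted tree $\mathcal T\in\mathbb G_n$ satisfies*

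$$
\frac{(n-1)^2}{2n}\;\le\;\rho^{(1)}_{\rm ss}(\mathcal T)\;\le\;\frac{n^2-1}{12}.
$$

*Equality holds on the left exactly when $\mathcal T=\mathcal S_n$, and on the right exactly when $\mathcal T=\mathcal P_n$.*

### 4.2 Universal Bounds for Second-Order Networks

The first-order measure involves only the diagonal of $L^\dagger$ in the Helmert basis, while the second-order measure involves all of its entries. The same lemma controls both.

**Theorem 3.** *Every Type 2 SOC network with $\beta>0$ on an unweighted graph $\mathcal G\in\mathbb G_n$ satisfies*

$$
\frac{n-1}{2\beta n^2}\;\le\;\rho^{(2)}_{\rm ss}(\mathcal G)\;\le\;\frac{(n^2-1)(2n^2+7)}{360\,\beta}.
$$

*Equality holds on the left exactly when $\mathcal G=\mathcal K_n$, and on the right exactly when $\mathcal G=\mathcal P_n$.*

**Theorem 4.** *Every Type 2 SOC network with $\beta>0$ on an unweighted tree $\mathcal T\in\mathbb G_n$ satisfies*

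$$
\rho^{(2)}_{\rm ss}(\mathcal T)\;\ge\;\frac1{2\beta}\Big(n-2+\frac1{n^2}\Big),
$$

*with equality exactly when $\mathcal T=\mathcal S_n$.*

The upper bound in Theorem 3 and the lower bound in Theorem 4 are the values conjectured in [3, Eqs. (24) and (26)].

**Remark 2.** The upper bound $\Xi(n)$ of [3, Th. 7 and 8] exceeds that of Theorem 3 by

$$
\frac{(n-1)(n-2)(n-3)(n-4)(n+10)}{120\,\beta n}.
$$

So Theorem 3 improves it for $n\ge5$. For $n=2,3,4$ the path attains $\Xi(n)$, and the strict inequality in [3, Th. 7] should be read as a weak one.

## 5 Discussion and Conclusion

The universal upper bound for unweighted FOC networks follows from one orthogonal expansion and conservation of current. The argument treats all connected graphs directly, with no reduction to trees and no variational principle. Because it bounds individual potential gaps, it also gives uniqueness of the path and the sharp second-order bound.

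We have not treated the refinements in [3] for unicyclic, bipartite or weighted graphs. Our argument also does not extend as it stands to $\sum_i\lambda_i^{-p}$ with $p>2$, since it controls the off-diagonal entries of $L^\dagger$ in the Helmert basis only through sums of their squares.

## 6 Appendix

### Definitions and Notations

Label the nodes of $\mathcal G\in\mathbb G_n$ so that every node $k\ge2$ has a neighbor among $1,\dots,k-1$, for instance in breadth-first order. Then $\{1,\dots,m\}$ induces a connected subgraph for every $m$.

The Helmert vectors are

$$
h_k=e_1+\dots+e_{k-1}-(k-1)e_k,\qquad k=2,\dots,n .
$$

For $l<k$, the vector $h_l$ has zero sum and $h_k$ is constant on its support. Hence these vectors form an orthogonal basis of $\mathbf 1^\perp$, with $\|h_k\|^2=k(k-1)$. Taking the trace of $L^\dagger$ in this basis gives

$$
\zeta_{\mathcal G}(1)=\sum_{k=2}^n\frac{q_k}{k(k-1)},\qquad q_k:=h_k^{\mathrm T}L^\dagger h_k. \tag{3}
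$$

Whenever $k$ is fixed, we write $\phi=L^\dagger h_k$, so that $L\phi=h_k$. This is the potential that arises when each of the nodes $1,\dots,k-1$ sends one unit of current to node $k$. Adding the rows of $L\phi=h_k$ over a set $S$ of nodes cancels the edges inside $S$ and leaves

$$
\sum_{\substack{\text{edges }\{a,b\}\\ a\in S,\ b\notin S}}(\phi_a-\phi_b)=\sum_{a\in S}(h_k)_a. \tag{4}
$$

**Lemma 1.** *Let $m\in\{k-1,k\}$, and let $z_1\ge\dots\ge z_m$ be the numbers $\phi_1,\dots,\phi_m$ in decreasing order. Then, for $1\le j<m$,*

$$
z_j-z_{j+1}\le j .
$$

*If equality holds, then only one edge leaves the set $\{a:\phi_a\ge z_j\}$, and $\phi$ takes the values $z_j$ and $z_{j+1}$ at its ends.*

*Proof.* We may assume $z_j>z_{j+1}$. The set $S=\{a\in\{1,\dots,n\}:\phi_a\ge z_j\}$ contains exactly $j$ of the nodes $1,\dots,m$, so the right side of (4) is at most $j$. Every term on the left side is positive. Since $\{1,\dots,m\}$ is connected, some edge between two of these nodes leaves $S$, and its term is at least $z_j-z_{j+1}$. This proves the inequality. If equality holds, this term equals $z_j-z_{j+1}$ and there is no other term. ∎

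### Proof of Theorem 1

*Upper bound.* Lemma 1 with $m=k$, together with $\phi_k\ge z_k$, gives

$$
q_k=\sum_{i=1}^k(\phi_i-\phi_k)\le\sum_{i=1}^k(z_i-z_k)=\sum_{j=1}^{k-1}j\,(z_j-z_{j+1})\le\sum_{j=1}^{k-1}j^2=\frac{k(k-1)(2k-1)}6. \tag{5}
$$

By (3),

$$
\zeta_{\mathcal G}(1)\le\sum_{k=2}^n\frac{2k-1}6=\frac{n^2-1}6 .
$$

*Equality.* If this bound is attained, then (5) is an equality for $k=n$, so $z_j-z_{j+1}=j$ for all $j<n$. List the nodes by decreasing potential. By Lemma 1, the only edge between the first $j$ nodes and the rest joins the $j$th node to the next one. As this holds for every $j$, we get $\mathcal G=\mathcal P_n$.

Conversely, label $\mathcal P_n$ from one end to the other. Then (4) with $S=\{1,\dots,j\}$ gives $\phi_j-\phi_{j+1}=j$ for $j<k$, so (5) is an equality for every $k$.

*Lower bound.* The matrix $nM_n-L$ is the Laplacian of the complement of $\mathcal G$. It is therefore positive semidefinite, and its eigenvalues on $\mathbf 1^\perp$ are $n-\lambda_2,\dots,n-\lambda_n$. Hence $\lambda_i\le n$ and $\zeta_{\mathcal G}(1)\ge(n-1)/n$. Equality holds exactly when this matrix is zero, that is, when $\mathcal G=\mathcal K_n$.

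The theorem now follows from (1). ∎

### Proof of Theorem 2

The upper bound is contained in Theorem 1. For the lower bound, fix $k$. The nodes $1,\dots,k$ span a subtree with $k-1$ edges, in which $k$ is a leaf. Delete one of these edges from $\mathcal T$, and let $S$ be the component that does not contain $k$. By (4), the potential drop across the deleted edge equals

$$
|S\cap\{1,\dots,k-1\}|\;\ge\;1. \tag{6}
$$

For the edge at node $k$, this number is $k-1$. Therefore

$$
q_k=\phi^{\mathrm T}L\phi\;\ge\;(k-1)^2+(k-2)=k(k-1)-1. \tag{7}
$$

By (3),

$$
\zeta_{\mathcal T}(1)\ge\sum_{k=2}^n\Big(1-\frac1{k(k-1)}\Big)=\frac{(n-1)^2}n .
$$

If equality holds, then (7) is an equality for $k=n$. So $|S|=1$ for every edge other than the one at the leaf $n$. No node can then be at distance two from the neighbor of $n$, and hence $\mathcal T=\mathcal S_n$. Conversely, the eigenvalues of the star give $\zeta_{\mathcal S_n}(1)=n-2+1/n=(n-1)^2/n$. ∎

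### Proof of Theorem 3

The lower bound and its equality case follow from $\lambda_i\le n$, exactly as in Theorem 1.

For the upper bound, put $u_k=h_k/\sqrt{k(k-1)}$. The number $\zeta_{\mathcal G}(2)$ is the sum of the squared entries of the symmetric matrix $(u_l^{\mathrm T}L^\dagger u_k)_{l,k=2}^n$. The vectors $u_2,\dots,u_{k-1}$ form an orthonormal basis of the zero-sum vectors supported on $\{1,\dots,k-1\}$. So for $\phi=L^\dagger h_k$, with $\bar\phi$ the mean of $\phi_1,\dots,\phi_{k-1}$,

$$
\sum_{l=2}^{k-1}(u_l^{\mathrm T}\phi)^2=\sum_{i=1}^{k-1}(\phi_i-\bar\phi)^2=\frac{w_k}{k-1},
\qquad w_k:=\sum_{1\le i<j\le k-1}(\phi_i-\phi_j)^2 .
$$

Counting each diagonal entry once and each entry above the diagonal twice, we obtain

$$
\zeta_{\mathcal G}(2)=\sum_{k=2}^n\left[\Big(\frac{q_k}{k(k-1)}\Big)^2+\frac{2w_k}{k(k-1)^2}\right]. \tag{8}
$$

Here $q_k=\phi^{\mathrm T}L\phi\ge0$, and $q_k$ is bounded above by (5). Lemma 1 with $m=k-1$ gives $0\le z_i-z_j\le\binom j2-\binom i2$ for $i<j\le m$. Hence

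$$
w_k\le m\sum_{i=1}^m\binom i2^2-\Bigg(\sum_{i=1}^m\binom i2\Bigg)^2=\frac{m^2(m^2-1)(4m^2-1)}{180}, \tag{9}
$$

where we used $\sum_{i\le m}\binom i2=m(m^2-1)/6$ and $\sum_{i\le m}\binom i2^2=m(m^2-1)(3m^2-2)/60$.

By (5) and (9), the $k$th term of (8) is at most

$$
\frac{(2k-1)^2}{36}+\frac{(k-2)(2k-3)(2k-1)}{90}=Z(k)-Z(k-1),\qquad Z(k):=\frac{(k^2-1)(2k^2+7)}{180}.
$$

Since $Z(1)=0$, summation gives $\zeta_{\mathcal G}(2)\le Z(n)$.

If equality holds, then (5) is an equality for $k=n$, which forces $\mathcal G=\mathcal P_n$ as in Theorem 1. Conversely, on the path labeled in order we have $\phi_j-\phi_{j+1}=j$ for $j<k$, so (5) and (9) are equalities for every $k$. The theorem follows from (2). ∎

### Proof of Theorem 4

The nodes $1,\dots,k-1$ span $k-2$ edges of $\mathcal T$. By (6), the potential drop across each of them is at least $1$, so $w_k\ge k-2$. Together with (7), this shows that the $k$th term of (8) is at least

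$$
\Big(1-\frac1{k(k-1)}\Big)^2+\frac{2(k-2)}{k(k-1)^2}=1+\frac1{k^2}-\frac1{(k-1)^2}.
$$

Summation gives $\zeta_{\mathcal T}(2)\ge n-2+1/n^2$.

If equality holds, then (7) is an equality for $k=n$, which forces $\mathcal T=\mathcal S_n$ as in Theorem 2. Conversely, the eigenvalues of the star give exactly this value. The theorem follows from (2). ∎

## References

[1] B. Bamieh, M. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, no. 9, pp. 2235–2249, 2012.

[2] G. F. Young, L. Scardovi, and N. E. Leonard, "Robustness of noisy consensus dynamics with directed communication," in *Proc. American Control Conf.*, 2010, pp. 6312–6317.

[3] M. Siami and N. Motee, "Fundamental limits and tradeoffs on disturbance propagation in large-scale dynamical networks," arXiv:1403.1494, version of December 2014.

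[4] W. N. Anderson and T. D. Morley, "Eigenvalues of the Laplacian of a graph," *Linear Multilinear Algebra*, vol. 18, pp. 141–145, 1985.

[5] A. Dobrynin, R. Entringer, and I. Gutman, "Wiener index of trees: Theory and applications," *Acta Appl. Math.*, vol. 66, no. 3, pp. 211–249, 2001.

[6] N. Boumal and X. Cheng, "Concentration of the Kirchhoff index for Erdős–Rényi graphs," arXiv:1307.6398.

[7] D. J. Klein and M. Randić, "Resistance distance," *J. Math. Chem.*, vol. 12, pp. 81–95, 1993.

[8] R. C. Entringer, D. E. Jackson, and D. A. Snyder, "Distance in graphs," *Czechoslovak Math. J.*, vol. 26, pp. 283–296, 1976.

[9] J. K. Doyle and J. E. Graver, "Mean distance in a graph," *Discrete Math.*, vol. 17, pp. 147–154, 1977.

[10] H. O. Lancaster, "The Helmert matrices," *Amer. Math. Monthly*, vol. 72, pp. 4–12, 1965.

[11] G. Talenti, "Elliptic equations and rearrangements," *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, vol. 3, pp. 697–718, 1976.

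[12] P. Bifulco and D. Mugnolo, "On the $p$-torsional rigidity of combinatorial graphs," arXiv:2312.14131.

[13] Y. Wei, R.-H. Li, and W. Yang, "Biharmonic distance of graphs," arXiv:2110.02656.

[14] Z. Lin, "The biharmonic index of connected graphs," arXiv:2110.09931.
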